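# Limits of optimal single-link intervention in traffic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the network design problem in which a planner enlarges one link of a transportation network, with affine delays and one origin–destination pair, to reduce the travel time at the Wardrop equilibrium. Cianfanelli, Como, Ozdaglar and Parise solve it approximately in quasi-linear time on sparse networks, assuming that interventions preserve the support of the equilibrium. We prove two lower bounds that hold once this assumption is dropped.

First, under the Orthogonal Vectors hypothesis and for every $\delta\in(0,1)$, no algorithm running in time $O(\mathrm E^{2-\delta})$ on networks with $\mathrm E$ links can select a link that secures a fraction $\mathrm E^{-\delta/3}$ of the best gain. This holds even for free interventions and maximum degree four. Second, deciding whether some enlargement of a given link reduces the travel time is NP-complete. This holds even on networks of treewidth three embedded in the square grid, with parallel links allowed, in which every link has delay $1+f$. The same question is solvable in polynomial time at treewidth two. The gains in the second construction are exponentially small, and an additive approximation scheme shows that gains of inverse-polynomial relative size would not suffice.

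## 1 Introduction

Widening a road changes the routes that drivers choose, and it can make all of them slower. A planner must therefore evaluate each intervention at the equilibrium that it induces. The resulting network design problems (NDPs) are hard when many links can be modified together, which makes it natural to consider one link at a time.

Cianfanelli, Como, Ozdaglar and Parise [4] take this approach. For affine delays, and assuming that interventions do not change the support of the equilibrium, they express the gain from enlarging a link through currents and effective resistances. Estimating the resistances locally gives a quasi-linear algorithm on sparse networks. Their experiments suggest that the method also works when the support changes. In this work we ask whether its guarantees can be extended to that case, by this or any other algorithm. Under standard complexity hypotheses they cannot, because both decisions of the planner become hard.

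Our first result concerns the choice of the link. Suppose that every link is eligible, interventions are free, and the current equilibrium is known. Under the Orthogonal Vectors hypothesis, even a polynomial approximation of the best gain requires essentially quadratic time, which is the cost of trying every link.

Our second result concerns the choice of the intensity. Suppose that the link is given, so that only one scalar remains. It is NP-complete to decide whether any value of this scalar reduces the travel time. The hard networks are embedded in the square grid, the main example for the local method of [4], and all their links are identical. Consequently the single-link NDP with link-dependent linear costs has no polynomial-time multiplicative approximation unless P = NP.

Our third result delimits the second: treewidth two is tractable, and so is approximation with a small additive error.

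Earlier hardness results for equilibrium network design modify many links. Roughgarden [15] treats link removal, Hoefer, Olbrich and Skopalik [11] treat tolls on a subset of links, and Gairing, Harks and Klimm [8] prove APX-hardness of continuous network design. The closest model is that of Bhaskar, Ligett and Schulman [2], who spread a budget over the links. They prove that beating the factor $4/3$ is NP-hard in general, and prove weak NP-hardness on series-parallel networks. We know of no earlier hardness result for the enlargement of a single link.

One parameter is known to produce complicated behaviour in related settings. Wardrop equilibria can have exponentially many supports as the demand or a price varies [12, 10]. Disser and Skutella [5] show that deciding whether a parametric minimum-cost flow ever uses a given arc is NP-hard. Sugishita and Carvalho [18] prove that bilevel linear programming with one upper-level variable is NP-complete. These reductions are not restricted to planar networks with identical links, nor to reading the answer from the total travel time.

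We borrow several ideas. Encoding Partition by two slightly different binary counters comes from [5]. Weak coupling makes a resistor–diode network act as a feed-forward circuit in the work of Scellier and Mishra [16], who use amplifiers and widely separated conductances. Undoing a computation after recording its result is Bennett's device [1], and Lemma 4 adapts the R–2R ladder of electronics. Counting non-orthogonal vectors by a flow follows Krauthgamer and Trabelsi [14].

The paper proceeds as follows. Section 2 states the problems. Sections 3 and 4 give the two lower bounds, Section 5 gives the positive results, and Section 6 concludes. Proofs are collected in the Appendix.

### 1.1 Notation

We write $x_+=\max\{x,0\}$. For a function $\gamma$ on the nodes, $\nabla_e\gamma$ is its value at the tail of link $e$ minus its value at the head. The degree of a node counts incoming and outgoing links. Planarity and treewidth refer to the underlying undirected graph. Input numbers are rational.

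## 2 Model and problem formulation

An *affine routing game* consists of a directed multigraph with $\mathrm E$ links, an origin $\mathrm o$, a destination $\mathrm d$, a throughput $m>0$, and delays $\tau_e(f)=a_ef+b_e$ with slopes $a_e>0$ and intercepts $b_e\ge0$.

**Definition 1 (Wardrop equilibrium).** A nonnegative $\mathrm o$–$\mathrm d$ flow $f$ of value $m$ is an equilibrium if there are potentials $\gamma$ such that
$$\nabla_e\gamma\le\tau_e(f_e)\quad\text{for every }e,\qquad\text{with equality if }f_e>0. \tag{1}$$
Its social cost is $C=\sum_ef_e\tau_e(f_e)=m(\gamma_{\mathrm o}-\gamma_{\mathrm d})$.

The equilibrium minimizes a strictly convex quadratic function. It is therefore unique and computable in polynomial time [13]. We denote it by $f^*$ and its cost by $C^{(0)}$.

An intervention of intensity $u\ge0$ on link $e$ replaces $a_e$ by $a_e/(1+u)$. Let $C_e(u)$ be the resulting social cost, and let $\Delta C_e(u)=C^{(0)}-C_e(u)$ be the *gain*. The following is Problem 2 of [4].

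**Problem 1.** Given a game, intervention costs $h_e$ and $\alpha\ge0$, maximize $\Delta C_e(u)-\alpha h_e(u)$ over all links $e$ and all $u\ge0$.

When interventions preserve the support (Assumption 1 of [4]), Theorem 1 of [4] gives
$$\Delta C_e(u)=\frac{a_ef_e^*y_e}{1/u+r_e/a_e}. \tag{2}$$
Here $y_e$ is a current and $r_e$ an effective resistance in the network with resistances $a_e$. The sign of (2) does not depend on $u$, so one linear system answers the following question for all links.

**Problem 2.** Given a game and a link $e_0$, decide whether $\Delta C_{e_0}(u)>0$ for some $u>0$.

From now on we make no assumption on the support. We shall use a sensitivity bound of a familiar kind (compare [7]), which also allows zero slopes.

**Lemma 1.** *Consider two games with the same network and throughput, and with continuous nondecreasing delays $\tau$ and $\tau'$. Let $f$ and $f'$ be equilibria, with costs $C$ and $C'$. Then*
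$$|C-C'|\le m\sum_e|\tau_e(f_e)-\tau_e'(f_e)|.$$
*In particular, $|\Delta C_e(u)|\le m\,a_ef_e^*\,u/(1+u)$.*

*Proof.* See Appendix A.1.

## 3 Selecting the link

The following hypothesis is implied by the Strong Exponential Time Hypothesis [20].

**Hypothesis 1 (Orthogonal Vectors).** For every $\eta>0$ there is $c$ such that no algorithm decides in time $O(n^{2-\eta})$ whether two lists of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$ contain an orthogonal pair, one vector from each list.

**Theorem 1.** *Let Hypothesis 1 hold and let $\delta\in(0,1)$. No algorithm with running time $O(\mathrm E^{2-\delta})$ returns, for every affine routing game, a link $e$ such that*
$$\sup_{u\ge0}\Delta C_e(u)\ \ge\ \mathrm E^{-\delta/3}\max_{e'}\Delta C_{e'}(1). \tag{3}$$
*This holds even if the network is acyclic with maximum degree four, all numerators and denominators are polynomially bounded in $\mathrm E$, and $f^*$ is part of the input.*

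*Proof.* See Appendix A.2.

Requirement (3) is weak, since the returned link may use any intensity while its competitors use $u=1$. The theorem thus covers both Problem 1 with $\alpha=0$ and the variant in which the intensity is fixed at $1$.

In the construction, each vector of the first list has its own link. Enlarging that link opens a useful shortcut, and also one harmful shortcut for every non-orthogonal vector of the second list. The effects cancel exactly when there is no orthogonal partner.

**Remark 1.** The exponent two cannot be raised. Suppose the coefficients and the inverse slopes are polynomially bounded. The convex flow algorithm of [3] then computes an equilibrium to inverse-polynomial accuracy in time $\mathrm E^{1+o(1)}$. Hence all gains $\Delta C_e(1)$ can be computed to that accuracy in time $\mathrm E^{2+o(1)}$. In contrast, when (2) holds, a $(1\pm\varepsilon)$-approximation of all effective resistances suffices, and this takes nearly linear time [17].

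## 4 Selecting the intensity

**Theorem 2.** *Problem 2 is NP-complete. It is NP-hard even when all of the following hold:*

1. *every link has delay $1+f$, and $m$ is an integer polynomially bounded in $\mathrm E$;*
2. *the nodes are points of $\mathbb Z^2$ and every link joins two adjacent points, with parallel links allowed;*
3. *the network is acyclic and has treewidth at most three.*

*In the negative instances, every $u>0$ strictly increases the social cost.*

*Proof.* See Appendix A.8.

**Corollary 1.** *Unless P = NP, no polynomial-time algorithm for Problem 1 finds an intervention of positive objective value whenever one exists. This holds on the networks of Theorem 2, with each $h_e(u)$ equal to $0$ or to $u$.*

*Proof.* Take $h_{e_0}=0$, $h_e(u)=u$ for $e\ne e_0$, and $\alpha=m^2$. By Lemma 1, no link other than $e_0$ can give a positive value. The value of a proposed intervention is computable in polynomial time, so such an algorithm would decide Problem 2. ∎

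The proof of Theorem 2 has two parts. We first encode Partition in a composition of homeomorphisms of the plane. We then show that a chain of triangles carrying traffic evaluates such a composition.

### 4.1 Programs in the plane

Identify the plane with $H=\{z\in\mathbb R^3:z_1+z_2+z_3=0\}$, using the orthogonal coordinates
$$X(z)=z_1-z_2,\qquad Y(z)=z_1+z_2-2z_3 .$$
We use the Euclidean norm of $\mathbb R^3$, so $|X(z)|\le2|z|$ and $|Y(z)|\le3|z|$. In these coordinates the self-adjoint operators are the matrices $\begin{pmatrix}p&q\\3q&r\end{pmatrix}$.

Sending the three conductances of a triangle to its Laplacian on $H$ is a rational linear bijection onto these operators. Unit conductances give $3I$. Let $\mathcal T$ be the set of rational matrices $T$ such that $4T^{-1}-I$ is the Laplacian of a triangle with conductances in $[1/2,2]$. Then $\mathcal T$ contains every rational self-adjoint matrix close enough to $I$, and $\|T/4\|\le1/2$ for $T\in\mathcal T$.

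**Definition 2 (Program).** A program is a finite sequence of steps. Each step is a rational translation, a matrix in $\mathcal T$, or the map $K(x,y)=(x-x_+/2,\,y)$. The program is *regular at $z$* if, on input $z$, it never applies $K$ to a point with $x=0$.

A *bend* is a map $z\mapsto z+\ell(z)_+v$, where $\ell\ne0$ is a rational linear form and $v$ is a rational vector with $\ell(v)=0$. It preserves $\ell$, and its inverse is the bend with $-v$.

**Lemma 2.** *Every rational matrix of positive determinant is a product of matrices in $\mathcal T$. Every bend is computed by a program that is regular wherever $\ell\neq0$.*

*Proof.* See Appendix A.3.

We apply Lemma 2 only to a fixed finite list of matrices and bends, and obtain powers of two by repetition. All our programs therefore take their matrices from a fixed finite subset of $\mathcal T$.

Consider the odd function
$$\phi(y)=-(y+2)_++2(y+1)_+-2(y-1)_++(y-2)_+ .$$
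It vanishes outside $(-2,2)$, and $|\phi|\le1=\phi(1)$. For $c\in\mathbb Z^n$ define the *comb*
$$\phi_c(y)=\sum_{\sigma\in\{\pm1\}^n}\phi(y-\sigma\cdot c).$$
The next lemma shows that a short program produces these $2^n$ teeth.

**Lemma 3.** *Suppose $c_k\ge c_1+\dots+c_{k-1}+7$ for $k=1,\dots,n$. Let $\Omega\ge2+\sum_kc_k$ and $\varepsilon\le1$ be powers of two. One can construct a program of length $O(n\log\Omega+\log(1/\varepsilon))$ that maps*
$$(x,y)\mapsto(x+\varepsilon\phi_c(y),\,y)\qquad\text{whenever }|x|\le1,\ |y|\le\Omega .$$
*It is regular at each such point with $y>2+\sum_kc_k$.*

*Proof.* See Appendix A.4.

The NP-complete problem Partition asks whether positive integers $p_1,\dots,p_n$ satisfy $\sigma\cdot p=0$ for some $\sigma\in\{\pm1\}^n$. It can be decided by superposing two combs.

**Proposition 1.** *Given a Partition instance and an integer $r\ge1$, one can construct a program $\Pi$ in time polynomial in $r$ and the instance size. The program is regular at $(0,0)$, and $g(t)=-Y(\Pi(-t,0))$ satisfies:*

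- *(N) if the instance is negative, then $g(t)=-t$ on $[0,7]$;*
- *(Y) if it is positive, then $g(0)=0$ and $g(t^*)\ge1/2$ for some $t^*\in(0,2^{-r}]$.*

*Proof.* See Appendix A.5.

### 4.2 Running a program on a network

Each step of the program is assigned to a triangle, whose three potentials form a point of $H$. Consecutive steps are separated by a long chain of plain triangles. The chain attenuates the signal by a factor $\kappa$ and the feedback, in relative terms, by $\kappa^2$. Translations then require exponentially precise intercepts, which the next lemma builds from small integers.

**Lemma 4.** *Let $a,P,\rho,\bar f$ be positive integers with $4\mid a$ and $\bar f\ge(P+1)\rho$. Let $b\in2^{-P}\mathbb Z$ satisfy $b\ge Pa\bar f+1$. There is a series-parallel network with $3P+1$ links whose equilibrium delay is $af+b$ for every throughput $f$ with $|f-\bar f|\le\rho$. Its terminals have degree one and its other nodes degree three. Its slopes are $a$ or $a/4$, and its intercepts are positive integers not exceeding $a\bar f+b$.*

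*Proof.* See Appendix A.6.

**Proposition 2.** *From the program of Proposition 1 one can construct in polynomial time a game and a link $e_0$ with these properties:*

- *The network is acyclic and planar, with maximum degree four and treewidth at most three.*
- *The throughput, slopes and intercepts are polynomially bounded positive integers, and the slopes lie in a fixed finite set.*
- *In case (N), $\Delta C_{e_0}(u)<0$ for all $u>0$. In case (Y), $\Delta C_{e_0}(u)>0$ for some $u\le2^{1-r}$.*

*Proof.* See Appendix A.7.

## 5 Tightness analysis

### 5.1 Treewidth two

It is shown in [4] that the support assumption holds on series-parallel networks at large throughput. The next result covers every throughput, and also includes the Wheatstone network. Its monotonicity part is a case of the theory of substitutes and complements in network flows [9].

**Proposition 3.** *On networks of treewidth at most two, each equilibrium link flow is monotone in the intensity of an intervention on a given link, and Problem 2 is solvable in polynomial time.*

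*Proof.* See Appendix A.9.

### 5.2 Additive approximation

The gains in Theorem 2 are exponentially small compared with $C^{(0)}$. The next result shows that gains of size $C^{(0)}/\mathrm{poly}$ would be detected in polynomial time.

**Proposition 4.** *Let each $h_e$ be nondecreasing and let $\varepsilon\in(0,1)$. An intervention within $\varepsilon C^{(0)}$ of the supremum in Problem 1 can be found by computing, for each link $e$,*
$$O\!\left(\varepsilon^{-1}\log\big(2+a_em^2/(\varepsilon C^{(0)})\big)\right)$$
*equilibria and values of $h_e$.*

*Proof.* See Appendix A.10.

## 6 Conclusion

The support assumption of [4] is essential for worst-case guarantees. Without it, selecting the link takes essentially quadratic time under Hypothesis 1, and selecting the intensity is NP-hard on grid networks with identical links. These are worst-case statements and do not contradict the experiments of [4].

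Two questions remain open. The networks of Theorem 1 are not planar, so a subquadratic selection algorithm may exist for planar networks. Also, Corollary 1 uses link-dependent costs, and we have not proved it for a cost common to all links.

## A Proofs

### A.1 Proof of Lemma 1

Normalize $\gamma_{\mathrm d}=\gamma'_{\mathrm d}=0$. Put $\pi=\gamma-\gamma'$ and $\beta_e=|\tau_e(f_e)-\tau'_e(f_e)|$. By (1) and the monotonicity of $\tau'_e$:

- if $f'_e>0$ and $f'_e\ge f_e$, then $\nabla_e\pi\le\beta_e$;
- if $f_e>0$ and $f_e\ge f'_e$, then $\nabla_e\pi\ge-\beta_e$.

Call $e$ *short* if $|\nabla_e\pi|\le\beta_e$. On a link that is not short, either $f_e=f'_e=0$, or $f_e-f'_e$ is nonzero and has the sign of $\nabla_e\pi$.

Suppose $\pi_{\mathrm o}>0$ and fix $c\in(0,\pi_{\mathrm o})$. The set $\{\pi>c\}$ contains $\mathrm o$ but not $\mathrm d$. Assume that no link crossing its boundary is short. Then $f\le f'$ on entering links and $f\ge f'$ on leaving links. The inequality is strict on a leaving link used by $f'$. This is impossible, since both flows have net value $m$ across the cut.

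So every level in $(0,\pi_{\mathrm o})$ is crossed by a short link, and $\pi_{\mathrm o}\le\sum_e\beta_e$. If $\pi_{\mathrm o}<0$, use the sets $\{\pi<c\}$ in the same way. ∎

### A.2 Proof of Theorem 1

Let $V_1,\dots,V_n$ and $V'_1,\dots,V'_n$ be vectors of dimension $D=O(\log n)$.

*A game with zero slopes.* Take $m=6$ and the following links, for $1\le i,j\le n$ and $1\le k\le D$.

| Link | Delay | $f^*$ |
|---|---|---|
| trunks $\mathrm o\to x_0$, $x_n\to\mathrm d$, $s\to\mathrm d$ | $f$ | 3 |
| $\mathrm o\to s$ | $2n+3$ | 3 |
| $x_{i-1}\to x_i$ | $2$ | 2 |
| $e_i:x_{i-1}\to p_i$ and $e_i':p_i\to x_i$ | $f$ | 1 |
| $p_i\to w_i$ | $2(n-i)$ | 0 |
| $w_i\to y$ | $0$ | 0 |
| $y\to\mathrm d$ | $f+4$ | 0 |
| $w_i\to c_k$ if $V_i(k)=1$, and $c_k\to q_j$ if $V'_j(k)=1$ | $0$ | 0 |
| $q_j\to s$ | $nf+1$ | 0 |

Set
$$\gamma_{\mathrm d}=0,\quad \gamma_s=3,\quad \gamma_{x_i}=3+2(n-i),\quad \gamma_{p_i}=4+2(n-i),\quad \gamma_{\mathrm o}=6+2n,$$
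and $\gamma=4$ elsewhere. Then (1) holds with equality on every link, so $f^*$ is an equilibrium.

*Enlarging $e_i$.* Let $\sigma$ be the fraction of indices $j$ with $V_i\cdot V'_j\neq0$, and put
$$\omega=\frac{u}{13+11\sigma+u(5+3\sigma)}<\frac1{5+3\sigma}.$$
Let $\mathcal R$ consist of $p_i$ and the nodes of type $w,y,c,q$ reachable from $w_i$. It contains exactly $\sigma n$ nodes $q_j$. Keep $\gamma_{\mathrm d}=0$, and shift the other potentials by

- $(3+\sigma)\omega$ on $\mathcal R$;
- $-(1-\sigma)\omega$ at $\mathrm o$ and $s$;
- $-(2+2\sigma)\omega$ everywhere else.

The corresponding flows are as follows.

| Link | Flow |
|---|---|
| $\mathrm o\to x_0$ and $\mathrm o\to s$ | $3+(1+3\sigma)\omega$ and $3-(1+3\sigma)\omega$ |
| $x_n\to\mathrm d$ and $s\to\mathrm d$ | $3-(2+2\sigma)\omega$ and $3-(1-\sigma)\omega$ |
| $y\to\mathrm d$ | $(3+\sigma)\omega$ |
| $q_j\to s$, for $q_j\in\mathcal R$ | $4\omega/n$ |
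| $e_i$ and $e'_i$ | $(1+u)(1-(5+3\sigma)\omega)$ and $1+(5+3\sigma)\omega$ |
| $e_l$ and $e'_l$, for $l\ne i$ | $1$ |

The amount $(3+5\sigma)\omega$ travels from $p_i$ to $y$ and the $q_j$ on constant-delay links inside $\mathcal R$. The links $x_{l-1}\to x_l$ carry the remaining flow from $x_0$ to $x_n$. This remainder is positive, because $3-(2+2\sigma)\omega\ge5/2$ and $e'_l$ carries less than $2$.

Conservation at $p_i$ is the definition of $\omega$, and at the other nodes it is immediate. Equality in (1) holds on all used links. On every unused link the shift of the tail is at most that of the head. So this is an equilibrium, and
$$\Delta C_{e_i}(u)=6(1-\sigma)\omega .$$
If $V_i$ has no orthogonal partner, this gain is zero for all $u$. Otherwise $\Delta C_{e_i}(1)\ge3/(16n)$.

*Enlarging other links.* If $e'_i$ is enlarged, lower $\gamma_{p_i}$ by $u/(2+u)$ and move that amount of flow from $x_{i-1}\to x_i$ to $e_i,e_i'$. This is an equilibrium with zero gain. Links with zero slope or zero flow have zero gain by Lemma 1.

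Put $M=\lceil n^{\delta/2}\rceil$ and subdivide each trunk into $Mn$ equal links. By Lemma 1, each of them has gain at most $18/(Mn)$.

*Bounded degree and positive slopes.* Let the links $q_j\to s$ end in a new node, joined to $s$ by a link of zero delay. Replace this node, and each of $w_i,y,c_k,q_j$, by a directed path of zero-delay links. Along the path attach first the incoming and then the outgoing links, one per node. Delete links that lie on no $\mathrm o$–$\mathrm d$ path. The gains are unchanged, and the new links have zero gain. The network is acyclic, has maximum degree four, and has $\mathrm E=\Theta(Mn)$ links.

Finally, give each link of zero slope the delay $b_e+\varepsilon(f-f_e^*)$, where $\varepsilon=1/(18\mathrm EMn)$. Intercepts remain nonnegative and $f^*$ remains the equilibrium. Under any intervention, each delay changes by at most $6\varepsilon$ for flows in $[0,6]$. By Lemma 1, each gain changes by at most $36\mathrm E\varepsilon=2/(Mn)$.

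*The reduction.* Call a link *good* if it is some $e_i$ such that $V_i$ has an orthogonal partner. For large $n$, a good link has $\Delta C_e(1)\ge1/(8n)$. Every other link has gain at most $20/(Mn)$ at all intensities. Moreover,
$$\mathrm E^{\delta/3}=O(n^{\delta/3+\delta^2/6})=o(M).$$
So if a good link exists, any link satisfying (3) is good. Goodness of the returned link can be checked in time $O(nD)$. An algorithm as in the theorem would therefore solve Orthogonal Vectors in time $O(n^{(1+\delta/2)(2-\delta)})=O(n^{2-\delta^2/2})$, for every $c$. ∎

### A.3 Proof of Lemma 2

The matrices $T$ with $T,T^{-1}\in\mathcal T$ generate a group $\mathcal G$, whose elements are products of matrices in $\mathcal T$. It contains all rational self-adjoint matrices near $I$, and hence all positive rational diagonal matrices.

Let $N(q)=\begin{pmatrix}1&q\\3q&1\end{pmatrix}$ and $A=\operatorname{diag}(2,1)$. For small rational $q\neq0$, the group contains
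$$N(q)\,A\,N(-q/2)\,A^{-1}=\begin{pmatrix}1-3q^2/4&0\\9q/4&1-3q^2\end{pmatrix}.$$
Exchanging $A$ and $A^{-1}$ gives an upper triangular matrix with positive diagonal and off-diagonal entry $3q/4$. Using diagonal matrices and inverses, we obtain all rational unitriangular matrices. These generate $SL_2(\mathbb Q)$, which proves the first claim.

Next, $K^{-1}=A\circ(-I)\circ K\circ(-I)$. With $S_c(x,y)=(x,y+cx)$ we have
$$S_{2c}\circ K^{-1}\circ S_{-2c}\circ K\,(x,y)=(x,\,y+cx_+),$$
and this program is regular when $x\ne0$. Every bend is conjugate to such a map by a rational matrix with positive determinant and first row $\ell$. ∎

### A.4 Proof of Lemma 3

Let $F$ be the composition, in this order, of the shear $(x,y)\mapsto(x+y,y)$ and the two bends
$$(x,y)\mapsto(x,\,y+(-x)_+),\qquad (x,y)\mapsto(x,y)+(-x-2y)_+\,(-2,1).$$
Direct substitution gives
$$F(x,y)=\begin{cases}(x+y,\ y)&\text{if }y\ge|x|,\\(-x+3y,\ -y)&\text{if }y\le-|x|.\end{cases} \tag{4}$$
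If $y>|x|$, both bends are evaluated where their linear forms are negative. If $|x|\le1$ and $|y|\le2$, then $F(x,y)\in[-13,13]\times[-1,4]$.

Let $\phi_k$ be the comb of $(c_1,\dots,c_k)$, with $\phi_0=\phi$, and let $\varrho_k=2+c_1+\dots+c_k$. The function $\phi_k$ is odd and vanishes for $|y|\ge\varrho_k$. Its teeth are disjoint, so $|\phi_k|\le1$. Also
$$\phi_k(y)=\phi_{k-1}(y-c_k)+\phi_{k-1}(y+c_k).$$

Put $W=4\Omega$ and $\varepsilon_k=\varepsilon W^{k-n}$. We construct programs $\Pi_k$ that add $\varepsilon_k\phi_k(y)$ to $x$ on the box $|x|\le1$, $|y|\le\Omega$, and are regular on the part of the box where $y>\varrho_k$.

The program $\Pi_0$ consists of four translated bends, conjugated by $\operatorname{diag}(\varepsilon_0,1)$. For $k\ge1$, let $U$ be $F$ followed by $(x,y)\mapsto(x/W,\,y-c_k)$, and set
$$\Pi_k=U^{-1}\circ\Pi_{k-1}\circ U .$$
Take $(x,y)$ in the box. By (4) and the bound after it, $U(x,y)$ is in the box too. There are three cases.

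- If $y\ge2$, then $\Pi_{k-1}$ adds $\varepsilon_{k-1}\phi_{k-1}(y-c_k)=\varepsilon_{k-1}\phi_k(y)$ to the first coordinate of $U(x,y)$. Since $|x+\varepsilon_k\phi_k(y)|\le2\le y$, equation (4) shows that the result is $U(x+\varepsilon_k\phi_k(y),y)$.
- If $y\le-2$, it adds $\varepsilon_{k-1}\phi_{k-1}(-y-c_k)=-\varepsilon_{k-1}\phi_k(y)$. By the second line of (4), the result is again $U(x+\varepsilon_k\phi_k(y),y)$.
- If $|y|<2$, the second coordinate of $U(x,y)$ is at most $4-c_k<-\varrho_{k-1}$, so $\Pi_{k-1}$ fixes this point. Also $\phi_k(y)=0$.

In each case $\Pi_k$ has the required value.

If $y>\varrho_k$, then $U$ is regular at $(x,y)$, and its image has second coordinate above $\varrho_{k-1}$. There $\Pi_{k-1}$ is regular and fixes the point. The bends of $U^{-1}$ then meet the same nonzero values of their linear forms as those of $U$, so $\Pi_k$ is regular. Each level adds $O(\log\Omega)$ steps, and $\Pi_0$ has $O(n\log\Omega+\log(1/\varepsilon))$ steps. ∎

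### A.5 Proof of Proposition 1

We may assume $S=\sum_kp_k\ge2$. Put $c_k=2^{k+2}S$ and $c'_k=c_k+4p_k$. Both sequences satisfy the growth condition of Lemma 3. Let $\Omega_0$ be the least power of two with $\Omega_0\ge2^{n+3}S$, so that $\Omega_0>2+\sum_k c'_k$. Put $\Omega_1=2^{r+1}\Omega_0$ and $\Omega=8\Omega_1$. The program acts as follows, for $t\in[0,7]$.

1. A rotation, a scaling and a translation send $(-t,0)$ to $(0,y)$, where $y=\Omega_0-\Omega_1t$.
2. Lemma 3 with $\varepsilon=1/2$, applied to $c$ and then to $c'$, gives $(x,y)$ with $x=(\phi_c(y)+\phi_{c'}(y))/2$.
3. A translation and a scaling give $(x,-t)$.
4. A translated bend adds $2(x-1/2)_+$ to the second coordinate, and $-I$ is applied.

Therefore
$$g(t)=-t+\big(\phi_c(y)+\phi_{c'}(y)-1\big)_+ .$$
At $t=0$ we have $y=\Omega_0$ and $x=0$, so the program is regular and $g(0)=0$.

The centres $\sigma\cdot c$ and $\sigma'\cdot c'$ are multiples of four. If $\sigma\ne\sigma'$, they differ by at least $16S-4S$. If $\sigma=\sigma'$, they coincide exactly when $\sigma\cdot p=0$. In a negative instance all teeth of the two combs are thus disjoint, which gives (N).

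In a positive instance, both combs equal $1$ at $y=\sigma\cdot c+1$, where $\sigma$ is a solution. The corresponding $t^*$ lies in $(0,2^{-r})$, and $g(t^*)=1-t^*\ge1/2$. ∎

### A.6 Proof of Lemma 4

Put $F_j=\bar f-(P-j)\rho$. We construct networks $G_j$ with delay $a\nu+D_j+\theta_j$ at throughput $F_j+\nu$, for all $|\nu|\le\rho$. Here $D_j>a\rho$ is an integer and $\theta_j\in[0,1)$.

Let $G_0$ be one link of delay $af+1$, so $D_0=aF_0+1$ and $\theta_0=0$. To form $G_j$, put $G_{j-1}$ in parallel with a link of delay $a(f-\rho)+D_{j-1}+\beta_j$, where $\beta_j\in\{0,1\}$. Then attach a link of delay $af/4+1$ in series at each end.

At throughput $F_j+\nu$, the two branches have equal delay when they carry
$$F_{j-1}+\nu/2+\chi\quad\text{and}\quad\rho+\nu/2-\chi,\qquad\text{where }\chi=\frac{\beta_j-\theta_{j-1}}{2a}.$$
Since $|\chi|\le\rho/2$, the first flow is in the valid range and the second is nonnegative. Hence $G_j$ has the required form, with
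$$D_j=D_{j-1}+aF_j/2+2,\qquad\theta_j=(\theta_{j-1}+\beta_j)/2 .$$

Choose the bits so that $\theta_P$ is the fractional part of $b$. We have $D_P\le(P+1)a\bar f+1\le a\bar f+\lfloor b\rfloor$. Add the integer $a\bar f+\lfloor b\rfloor-D_P$ to the intercept of an outermost link. ∎

### A.7 Proof of Proposition 2

*Parameters.* By merging translations and inserting identity matrices, write $\Pi$ as $J$ stages $z\mapsto T_j(z+v_j^\circ)$. Each $T_j$ is $K$ or lies in $\mathcal T$, and $T_J=I$. Put $R_j=T_j/4$ and $v_j=4^{1-j}v_j^\circ$. Each $R_j$ is positively homogeneous and $\tfrac12$-Lipschitz.

Let $w=(1,-1,0)\in H$, which has coordinates $(2,0)$, and define
$$z_0(t)=-tw/2,\qquad z_j(t)=R_j(z_{j-1}(t)+v_j).$$
Then $g(t)=-4^JY(z_J(t))$ and $|z_j(t)-z_j(0)|\le t$. Let $B\ge5$ be an integer bounding every $|v_j|$. By induction, $|z_j(t)|\le B$ for $t\in[0,7]$.

By regularity we can compute a rational $\mu\in(0,1/4]$, of polynomial bit length, such that $|X(z_j(0))|\ge4\mu$ whenever $T_j=K$.

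Put $\psi(i)=2^i-2^{-i}$. For an integer $L\geq2$ let $\kappa=\psi(1)/\psi(L)$, so that $2^{-L}<\kappa\le2^{1-L}$. Choose a polynomially bounded $L$ with
$$\kappa(B+1)\le1,\qquad 96\cdot4^JB\kappa^2\le\mu. \tag{5}$$
Set $P=(J+2)L+2$ and $\rho=145$.

*Network and slopes.* For $k=0,\dots,JL$, ring $k$ has nodes $(k,1),(k,2),(k,3)$ and connections $1\to2$, $1\to3$, $2\to3$. Links of slope $1$ lead from $\mathrm o$ to each $(0,i)$, and from each $(k,i)$ to $(k+1,i)$. The destination is $(JL,3)$. The conductance of a link is the inverse of its slope. The rings are of four kinds.

- If $k$ is not a positive multiple of $L$, the connections are links of slope $6$. The link $1\to2$ of ring $0$ is $e_0$.
- If $k=jL$ with $1\le j<J$ and $T_j\in\mathcal T$, the connections are links whose conductances have Laplacian $4T_j^{-1}-I$.
- If $k=jL$ and $T_j=K$, then $1\to3$ and $2\to3$ are links of slope $1$. The connection $1\to2$ is a path with slopes $\frac1{12},\frac56,\frac1{12}$. A further link of slope $\frac5{24}$, called a *switch*, is parallel to the middle link.
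- If $k=JL$, the connections are links of conductance $7/6$.

Drawing the rings concentrically around $\mathrm o$ shows that the network is planar. It is acyclic and has maximum degree four. Exchanging the nodes of one ring for those of the next, one at a time, gives a tree decomposition of width three. Replacing an edge by a series-parallel network preserves this width.

*Intercepts.* Send one unit of flow along an $\mathrm o$–$\mathrm d$ path through $e_0$ that avoids the switches. For every other link that is not a switch, send $(P+1)\rho$ units along an $\mathrm o$–$\mathrm d$ path through it that avoids $e_0$ and the switches. Let $\bar f$ be the total flow and $m$ its value.

Choose polynomially bounded integer potentials $\bar\gamma$ that drop by more than $6(P+1)(m+1)$ along every link. Define
$$b_e=\nabla_e\bar\gamma-a_e(\bar f_e+\iota_e).$$
The offsets $\iota_e$ vanish except on the links $1\to3$ and $2\to3$ of the rings $jL$, $j\ge1$. There we choose them in $2^{-P}\mathbb Z$ so that
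$$\iota_{13}(1,0,-1)+\iota_{23}(0,1,-1)=-\kappa^j\tilde v_j\quad\text{with }|\tilde v_j-v_j|\le\kappa^2 .$$
This is possible by the choice of $P$. By (5), $|\iota_e|\le1$, and hence $b_e\ge6Pm+1$.

*Equilibrium equations.* We seek potentials $\bar\gamma+\pi$, where $\pi_{\mathrm o}=0$ and $\pi$ restricted to ring $k$ is a vector $x_k\in H$. Condition (1) holds if the following flows are nonnegative:

- $(\nabla_e\pi)_+/a_e$ on a switch;
- $1+X(x_0)/6+t$ on $e_0$, where $t=u\,(1+X(x_0)/6)$;
- $\bar f_e+\iota_e+\nabla_e\pi/a_e$ on every other link.

Consider a connection with a switch, across which $\pi$ drops by $X$. Conservation at its two inner nodes makes its flow deviate from $\bar f$ by $X$ if $X\le0$, and by $3X$ if $X>0$. The values of $\pi$ at the inner nodes lie between those at the endpoints.

We first treat $t\in[0,7]$ as a free parameter. Conservation at $\mathrm o$ holds because $x_0\in H$. At a ring whose index is not a multiple of $L$, conservation reads $\frac52x_k=x_{k-1}+x_{k+1}$. It is solved by
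$$x_{jL+i}=\frac{\psi(L-i)\,x_{jL}+\psi(i)\,x_{(j+1)L}}{\psi(L)},\qquad 0\le i\le L. \tag{6}$$
We have $\psi(L-1)/\psi(L)=\frac12-\eta$, where $\eta=2^{-L}\kappa\le\kappa^2$. Write $x_{jL}=\kappa^jZ_j$ and substitute (6). Conservation at the remaining rings becomes
$$\begin{aligned}
2Z_0&=-tw+\kappa^2Z_1-\eta Z_0,\\
R_j^{-1}(Z_j)&=Z_{j-1}+\tilde v_j+\kappa^2Z_{j+1}-2\eta Z_j\qquad(1\le j<J),\\
R_J^{-1}(Z_J)&=Z_{J-1}+\tilde v_J-\eta Z_J .
\end{aligned} \tag{7}$$
For a ring with a switch we used $4z+2X(z)_+w=4K^{-1}(z)$.

*Solving the equations.* Divide the first line of (7) by two and apply $R_j$ to the others. This gives a fixed-point equation whose map has Lipschitz constant at most $(1+3\kappa^2)/2\le3/4$ in the norm $\max_j|Z_j|$. The map moves $z(t)$ by at most $2\kappa^2B$. Thus (7) has a unique solution $Z(t)$, continuous in $t$, and
$$|Z_j(t)-z_j(t)|\le8\kappa^2B .$$

Put $\hat g(t)=-4^JY(Z_J(t))$ and $\xi(t)=X(Z_0(t))$. By (5),
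$$|\hat g(t)-g(t)|\le\mu/4,\qquad|\xi(t)+t|\le\mu/4. \tag{8}$$
If $t\in[0,\mu]$ and $T_j=K$, then $|X(Z_j(t))-X(z_j(0))|\le3\mu$. So $X(Z_j(t))$ has constant sign on $[0,\mu]$. With these signs fixed, (7) is linear. By uniqueness, $\hat g$ is affine on $[0,\mu]$.

*The gain.* Fix $u\ge0$. By (8) and the intermediate value theorem, some $t\in[0,7]$ solves
$$t=u\,(1+\xi(t)/6). \tag{9}$$
Here $t=0$ if $u=0$, and $t>0$ if $u>0$. In both cases the flow on $e_0$, which equals $(1+u)(1+\xi(t)/6)$, is positive.

By (5) and (6), $|x_k|\le6$ for every $k$. Since all slopes are at least $1/12$, every other flow is within $\rho$ of $\bar f_e$. All flows are therefore nonnegative, and we have found the equilibrium. The third entry of $x_{JL}$ is $-Y(x_{JL})/3$, so
$$\Delta C_{e_0}(u)=\frac m3\Big(\frac\kappa4\Big)^J\big(\hat g(t)-\hat g(0)\big).$$

In case (N), (8) gives $\hat g(t)\le-3\mu/4<\hat g(0)$ for $t\ge\mu$. Since $\hat g$ is affine on $[0,\mu]$, we get $\hat g(t)<\hat g(0)$ for every $t\in(0,7]$. The gain is thus negative for every $u>0$.

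In case (Y), (8) gives $\hat g(t^*)>\hat g(0)$. Moreover, $t^*$ solves (9) for $u=t^*/(1+\xi(t^*)/6)$, which lies in $(0,2^{1-r}]$.

*Integer coefficients.* Multiply all delays by a fixed integer that makes every slope a multiple of four. All intercepts are now positive integers, except on the links with offsets. Those links satisfy the hypotheses of Lemma 4, and for every $u$ their flow is within $\rho$ of $\bar f_e$. Replacing them as in that lemma changes no social cost, and it preserves the graph properties established above. ∎

### A.8 Proof of Theorem 2

*Membership in NP.* Let $S$ be a set of links containing $e_0$. Let $\mathcal P_S$ be the set of pairs $(f,\gamma)$ such that:

- $f$ is a feasible flow that vanishes outside $S$;
- the inequality in (1) holds on every link other than $e_0$, with equality on $S\setminus\{e_0\}$;
- $0<\nabla_{e_0}\gamma-b_{e_0}\le a_{e_0}f_{e_0}$.

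These conditions are linear. Each point of $\mathcal P_S$ is an equilibrium for the intensity $u$ given by
$$\frac1{1+u}=\frac{\nabla_{e_0}\gamma-b_{e_0}}{a_{e_0}f_{e_0}}. \tag{10}$$
Conversely, every equilibrium with $f_{e_0}>0$ lies in some $\mathcal P_S$, and an equilibrium with $f_{e_0}=0$ has zero gain. So $S$ serves as a certificate: we test by linear programming whether $m(\gamma_{\mathrm o}-\gamma_{\mathrm d})<C^{(0)}$ somewhere on $\mathcal P_S$.

*Embedding in the grid.* Take the game of Proposition 2. A planar graph of maximum degree four can be drawn in polynomial time in a grid of polynomial size, with edges as internally disjoint lattice paths [19]. Parallel links are handled by subdividing them for the drawing.

Let $\ell$ bound the path lengths, and magnify the drawing by $Q=32\,\ell\max_eb_e$. For each link choose one unit segment of its original path. Consider the open square of side $Q/2$ centred at the midpoint of the magnified segment. These squares are disjoint and meet no other part of the drawing. Rectangular detours inside such a square can add any even length up to $Q^2/32$. We can therefore give the path of each link $e$ length exactly $\lambda b_e$, where $\lambda=Q\ell$.

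*Identical delays.* Let $A$ be a common multiple of the finitely many possible slopes. On each unit segment of the path of $e$, place $k_e=Ab_e/a_e$ parallel links of delay $1+f$, directed along the path. The whole path has delay
$$\lambda b_e(1+f/k_e)=\lambda\,(b_e+a_ef/A).$$
With throughput $Am$, the new game is a rescaled copy of the old one. It has polynomial size and satisfies conditions 1–3.

Designate one of the new links on the path of $e_0$. Enlarging it by $u$ multiplies the slope of that path by
$$1-\frac{1}{\lambda b_{e_0}}\cdot\frac{u}{k_{e_0}+u}.$$
As $u$ ranges over $(0,\infty)$, this realizes exactly the intensities in $(0,1/(\lambda b_{e_0}-1))$ on $e_0$.

The number $\lambda b_{e_0}$ is bounded by a polynomial in $r$ and the size of the Partition instance. We can thus choose a polynomially bounded $r$ with $2^{r-1}>\lambda b_{e_0}$. By Proposition 2, some intensity has positive gain if the Partition instance is positive. Otherwise every $u>0$ has negative gain. ∎

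### A.9 Proof of Proposition 3

Let $u<u'$ be intensities on $e_0$, with equilibria $f$ and $f'$. Decompose $f'-f$ into cycles that traverse a link forwards only if its flow increases, and backwards only if its flow decreases.

By (1), the potential drop along a link $e\ne e_0$ strictly increases when its flow increases, and strictly decreases when its flow decreases. The drop along $e_0$ also strictly decreases when its flow decreases. The signed changes of the drops sum to zero around any cycle. Hence every cycle of the decomposition traverses $e_0$ forwards.

A graph of treewidth at most two has no $K_4$ minor. By Duffin's theorem [6], all cycles in such a graph that contain a given link $e$ and traverse $e_0$ forwards traverse $e$ in the same direction. So each $f_e$ is monotone in $u$, and at most $\mathrm E+1$ supports occur.

If $f^*_{e_0}=0$, the gain is identically zero. Otherwise $e_0$ belongs to all these supports. Put $s=1/(1+u)$. On each convex set $\mathcal P_S$, the values of (10) form an interval $I_S$. Its endpoints are optimal values of linear-fractional programs, so they are computable rationals of polynomial bit length. Choose $\eta=2^{-\mathrm{poly}}$ smaller than the distance between any two distinct possible endpoints, including $0$ and $1$.

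Start from $s_0=1$. Given $s_i>0$, compute the equilibrium at $s_i-\eta$ and its support $S$, and set $s_{i+1}=\inf I_S$. Then $I_S\supseteq(s_{i+1},s_i)$. Each round finds a new support, so we reach $0$ within $\mathrm E+1$ rounds.

By Lemma 1 the gain is continuous in $u$. If it is positive somewhere, it is therefore positive inside one of these intervals. It suffices to run the linear program of Appendix A.8 on each support found. ∎

### A.10 Proof of Proposition 4

The delay of a used link is at most the common delay of the used paths. Hence
$$\frac{m\,a_ef_e(u)}{1+u}\le C_e(u),$$
where $f_e(u)$ is the flow on $e$ after the intervention. Lemma 1 then gives $C_e(u)\le2C^{(0)}$. For $u\le u'$ it also gives
$$|C_e(u')-C_e(u)|\le\frac{m\,a_ef_e(u)}{1+u}\left(1-\frac{1+u}{1+u'}\right).$$
The right-hand side is at most $\varepsilon C^{(0)}$ in each of two cases: when $1+u'\le(1+\varepsilon/2)(1+u)$, and when $1+u\ge a_em^2/(\varepsilon C^{(0)})$.

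Evaluate the objective at $1+u=(1+\varepsilon/2)^k$ for $k=0,1,\dots$, stopping at the first value that reaches the latter threshold. Rounding any intensity down to this list loses at most $\varepsilon C^{(0)}$ in gain and does not increase $h_e$. The best evaluated intervention therefore has the stated guarantee. ∎
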